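\documentclass[aps,pra,preprint]{revtex4-1}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\Rob}{\mathcal{R}}
\DeclareMathOperator{\tr}{Tr}

\begin{document}

\title{Quantum secure direct communication of arbitrarily long messages with bounded relative entropy of entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In private dense coding, Alice encodes a message into her part of a preshared state and sends it to Bob, and the message has to remain secret if Eve intercepts the transmission.
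We ask how much entanglement a long message needs when the channel is noiseless, Eve holds a purification of the preshared state, and the local dimensions are unrestricted.
For a fixed decoding error $\epsilon>0$ and a fixed trace-distance leakage $\delta\ge 0$ with $\epsilon+\delta<1$, the least generalized robustness of entanglement stays bounded as the message grows, and we determine its limit exactly.
In particular, a relative entropy of entanglement of $\log_2[4/(\epsilon+\delta)]$ suffices for every message length, and this value is within two bits of the optimum for long messages.
The limit is approached by Weyl-Heisenberg encoding of $L$ bits into $L+O(1)$ qubits, while the converse covers all encoders preceded by two-way public discussion.
Our states occupy $\Theta(2^L)$ qubits, and their entanglement of formation is not bounded.
In the asymptotic setting, we obtain states with arbitrarily large private capacity whose relative entropy of entanglement, and hence whose two-way distillable key, is arbitrarily small.
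The ratio between these quantities is already unbounded when Alice holds two qubits and Bob holds one.
\end{abstract}

\maketitle

\section{Introduction}
Dense coding \cite{BW92} transmits two bits with one qubit and one Bell pair.
It also encrypts them, because the transmitted qubit alone is independent of the message.
This observation underlies two-step quantum secure direct communication (QSDC) \cite{LL02,DLL03}.
Wu, Long, and Hayashi \cite{WLH} extended the scheme to a general preshared state $\tau_{ABE}$ under the name of private dense coding (PDC).
In their model, the transmitted system reaches either Bob, who has to decode it, or Eve, who has to learn nothing from it.
For a noiseless channel and an irreducible group of encoding unitaries, they achieved the rate $H(A|E)-H(A|B)$.
For a pure $\tau_{ABE}$ this is twice the coherent information, and they pointed out that it doubles the key rate of Devetak and Winter \cite{DW05}.

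The alternative to QSDC is to distill a key and use the one-time pad, as in quantum key distribution (QKD).
A basic question about QSDC is therefore whether its advantage can exceed the factor of two supplied by dense coding.
The natural quantity for this comparison is the relative entropy of entanglement $E_R$ \cite{VPRK97}.
It bounds the key rate of every protocol with two-way public discussion \cite{HHHO05}, and it is the source of the repeaterless bound on QKD \cite{PLOB17}.
The one-time pad thus achieves at most $E_R$, and entanglement distillation followed by dense coding achieves at most $2E_R$.
The rate of \cite{WLH} for pure $\tau_{ABE}$, including their capacity formula for maximally correlated states, is also at most $2E_R$ \cite{PVP00}.
These facts suggest that a message of $L$ bits requires $E_R\gtrsim L/2$.

We show that no bound of this type exists.
Let the channel be noiseless and let Eve hold a purification of the preshared state.
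Fix a decoding error $\epsilon>0$ and a leakage $\delta\ge0$ in trace distance, with $\epsilon+\delta<1$.
Then a message of any length can be sent with one copy of a state satisfying
\begin{align}
E_R\le \log\frac{4}{\epsilon+\delta}.
\end{align}
Moreover, we solve the corresponding optimization exactly for the generalized robustness of entanglement $\Rob$.
As the message length tends to infinity, the infimum of $\Rob$ over all states and all codes converges to
\begin{align}
r(\epsilon,\delta):=\frac{4(1-st)}{(s+t)^2},\qquad
s:=\sqrt{\frac{\epsilon}{1-\epsilon}},\quad t:=\sqrt{\frac{\delta}{1-\delta}}.
\label{eq:r}
\end{align}
The direct part uses only Weyl-Heisenberg operators on $L+O(1)$ qubits.
The converse allows arbitrary encoders and prior two-way public discussion.
For example, $\epsilon=\delta=10^{-9}$ can be met for every $L$ by a state from which no key distillation protocol extracts more than $30$ bits per copy.

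The same states show that the asymptotic private capacity, with vanishing error and leakage, admits no finite upper bound in terms of $E_R$ alone.
When the local dimensions are fixed and at least $4\times2$, we show that the largest capacity compatible with $E_R\le x$ is of order $x\log(1/x)$ as $x\to0$.
The price of the one-copy result lies in other resources.
Our states occupy $\Theta(2^L)$ qubits, and the entanglement of formation of any suitable state grows with $L$.

We now describe the closest earlier results.
Schumacher and Westmoreland \cite{SW06} treated the quantum one-time pad when Eve is uncorrelated with the pad.
Separable pads are useful there, but they are useless when Eve holds the purification.
For the latter case, Brand\~ao and Oppenheim \cite{BO12,BO13} showed that the optimal rate with general encoders and no feedback is $2D_{ss}$, where $D_{ss}$ is the distillable entanglement assisted by a symmetric side channel \cite{SSW08}.
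They also identified $D_{ss}$ with an assisted version of mutual independence.
Horodecki, Oppenheim, and Winter \cite{HOW09} had proposed $E_R$ as an upper bound on unassisted mutual independence, subject to a conjecture.
Our result rules out such a bound for $D_{ss}$ and for the weak mutual independence of \cite{BO13}.
It does not decide the original proposal of \cite{HOW09}.

Symmetric side channels are known to give large gains over the unassisted private capacity \cite{LWZG09,SS09}, and even to activate a channel whose private capacity is zero \cite{ZW26}.
The positivity of the assisted capacity is studied in \cite{IGAMS26}.
Those comparisons concern one-way quantities, which can be much smaller than $E_R$.
Squashed entanglement and entanglement of formation can exceed $E_R$ by an unbounded amount \cite{HHHO05b,CW05}, but they are only upper bounds on $D_{ss}$ and do not yield a protocol.
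Quantum data locking \cite{DHLST04,FHS13} hides long messages with short keys, but only under an accessible-information criterion, which does not imply secrecy in trace distance \cite{KRBM07}.
To our knowledge, neither a violation of the bound $2E_R$ nor a tradeoff such as \eqref{eq:r} was known.

Our states are built from the isometry of universal cloning \cite{Werner98}, with unequal weights as in asymmetric cloning \cite{Cerf00}.
Alice withholds one subsystem, which plays a role similar to the shield of a private state \cite{HHHO05}.
The key fact is a linear relation among three cloning maps.
One gives a separable state, the second gives a state of bounded robustness with which Eve can decode, and their difference gives a state with which Bob can decode.
The conditions on Bob and Eve involve overlapping marginals, and the recent failure of simultaneous typicality for such marginals \cite{Collins26} is a related phenomenon, although we do not use it.

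Section \ref{S2} formulates the model and states our results.
Section \ref{S3} constructs the preshared states and the protocol.
Section \ref{S4} proves the converse.
Section \ref{S5} treats qubit systems, and Section \ref{S6} concludes.
The lemmas are proved in the appendices.

\section{Private dense coding with bounded entanglement}\label{S2}
\subsection{Model and criteria}
All systems are finite dimensional, logarithms are to base two, and $h$ is the binary entropy.
Alice, Bob, and Eve share a pure state $\ket{\tau}_{ABE}$.
The message $M$ is uniform on $\{1,\ldots,\sM\}$.

A code has the following form.
First, Alice and Bob may perform finitely many rounds of local operations and classical communication (LOCC), independently of $M$.
Eve receives the transcript, which we then include in $E$.
Next, Alice applies a channel $\ca{E}_m$, depending on her message $m$, from her system to a system $A'$.
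She sends $A'$ over a noiseless channel.
If it reaches Bob, he applies a positive operator-valued measure (POVM) $\{\Pi_m\}$ to $A'B$.
Otherwise Eve holds $A'E$.
Public messages from Alice at this stage are regarded as part of $A'$.
As in \cite{WLH}, Bob returns nothing after the transmission except an acknowledgment.

We call the code an $(\sM,\epsilon,\delta)$ code for $\tau$ when it satisfies two conditions.
\begin{description}
\item[(D)] Decodability: If Bob receives $A'$, his average error probability is at most $\epsilon$.
\item[(S)] Secrecy: If Eve receives $A'$, the final state satisfies
\begin{align}
\frac12\min_{\sigma_{A'E}}\norm{\tau_{MA'E}-P_M\otimes\sigma_{A'E}}_1\le\delta,
\end{align}
where $P_M$ is the uniform distribution.
\end{description}

The reference \cite{WLH} uses a completeness parameter $\epsilon_C$, a secrecy parameter $\epsilon_E$, and a reliability parameter $\epsilon_B$.
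A protocol with these parameters is a code with $\epsilon=\epsilon_C+\epsilon_B$ and $\delta=\epsilon_E/2$.
In the other direction, the error verification of \cite[Section VI]{WLH} sacrifices $k$ message bits of a code and gives $\epsilon_C\le\epsilon$, $\epsilon_E\le2\delta$, and $\epsilon_B\le2^{-k}$.
Our bounds do not depend on the message length, so this step costs no entanglement.

\subsection{Measures of entanglement}
A positive operator on $AB$ is separable when it is a sum of products of positive operators.
The generalized robustness \cite{VT99,HN03} and the relative entropy of entanglement are
\begin{align}
\Rob(\tau)&:=\min\{\tr\Sigma-1:\ \Sigma\ge\tau_{AB},\ \Sigma\text{ separable}\},\\
E_R(\tau)&:=\min\{D(\tau_{AB}\|\sigma):\ \sigma\text{ a separable state}\}.
\end{align}
The quantity $\log(1+\Rob)$ is the max-relative entropy of entanglement \cite{Datta09}.
We write $E_F$ for the entanglement of formation \cite{BDSW96}.
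These measures do not increase under LOCC, and $E_R$ and $E_F$ are subadditive.
They always refer to the entire systems of Alice and Bob, including any part that is not transmitted.

Let $K(\tau)$ be the distillable key with unlimited two-way public discussion.
By \cite{HHHO05} and the operator monotonicity of the logarithm,
\begin{align}
K(\tau)\le E_R(\tau)\le\log(1+\Rob(\tau)).\label{eq:chain}
\end{align}

The following standard bound is proved in Appendix \ref{A5} for completeness.
\begin{lemma}\label{L:EF}
If $\tau$ admits an $(\sM,\epsilon,\delta)$ code, then $(1-\epsilon-\delta)\log\sM\le2E_F(\tau)+3$.
\end{lemma}
When $\tau_{AB}$ is pure, $E_F=E_R$, so $E_R$ has to grow linearly with the message length.
Mixed states behave differently.

\subsection{Finite-length setting}
Our main result concerns a single copy of the preshared state.
\begin{theorem}\label{T1}
Let $\epsilon>0$, $\delta\ge0$, and $\epsilon+\delta<1$, and define $r(\epsilon,\delta)$ by \eqref{eq:r}.
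\begin{enumerate}
\item[(i)] For every $\nu>0$ there is an integer $c_0=c_0(\epsilon,\delta,\nu)$ with the following property.
For every $\sM$, some pure state $\ket{\tau}_{ABE}$ with
$\Rob(\tau)\le r(\epsilon,\delta)+\nu$
admits an $(\sM,\epsilon,\delta)$ code.
The code uses no public discussion.
Alice applies a Weyl-Heisenberg operator to a subsystem of dimension $c_0\sM$ and transmits that subsystem.
\item[(ii)] If $\ket{\tau^{(\sM)}}_{ABE}$ is any pure state admitting an $(\sM,\epsilon,\delta)$ code, then
\begin{align}
\liminf_{\sM\to\infty}\Rob(\tau^{(\sM)})\ge r(\epsilon,\delta).
\end{align}
\end{enumerate}
\end{theorem}
Part (i) is proved in Section \ref{S3} and part (ii) in Section \ref{S4}.
Two special cases are
\begin{align}
1+r(\epsilon,0)=\frac4\epsilon-3,\qquad 1+r(\epsilon,\epsilon)=\frac1\epsilon-1 .
\end{align}
The first one concerns perfect secrecy.
The numerical analysis of \cite{WLH} adopts $\epsilon_C=0.2$ and $\epsilon_E=\epsilon_B=10^{-9}$.
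Since $1+r(0.2,0)=17$, these requirements can be met over a noiseless channel for every message length with $K\le E_R<4.1$.

For $E_R$ we obtain the optimum up to two bits, as shown in Section \ref{S4}.
\begin{corollary}\label{C1}
Let $\epsilon,\delta$ be as in Theorem \ref{T1}.
For every $\sM$, some pure state with
$E_R(\tau)\le\log\frac{1}{\epsilon+\delta}+2$
admits an $(\sM,\epsilon,\delta)$ code.
Every pure state admitting such a code satisfies
\begin{align}
E_R(\tau)\ge-2\log\big(\sqrt{\epsilon+\delta}+3\sM^{-1/6}\big).\label{eq:ERlow}
\end{align}
\end{corollary}

\subsection{Asymptotic setting}
The private capacity $C(\tau)$ is the supremum of $\liminf_{k}\frac1k\log\sM_k$ over sequences of $(\sM_k,\epsilon_k,\delta_k)$ codes for $\tau^{\otimes k}$ with $\epsilon_k,\delta_k\to0$.
Suppose that $A=QS$, and that Alice encodes and transmits only $Q$.
The Weyl-Heisenberg protocol of \cite[Section II]{WLH}, which rests on wire-tap coding \cite{CWY04,Devetak05}, applies to the state $\tau_{QBE}$ and gives
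\begin{align}
C(\tau)\ge R_*(\tau):=H(Q|E)_\tau-H(Q|B)_\tau.\label{eq:WLH}
\end{align}

\begin{theorem}\label{T2}
Let $\rho>0$, and let $d\ge2$ be an integer such that $2(d-1)/\rho$ is an integer.
There is a pure state $\ket{\tau}_{ABE}$ with $A=QS$ and $\dim\ca{H}_Q=d$ such that
\begin{align}
\Rob(\tau)\le\rho,\qquad R_*(\tau)\ge\frac{\rho}{\rho+4}\log d .
\end{align}
Hence $C$ is unbounded on the pure states with $E_R\le x$, for every $x>0$.
\end{theorem}
The last statement follows by fixing a small rational $\rho$ and letting $d$ grow.
Since $R_*=I(Q;B)-I(Q;E)$, the formulas \cite[Eqs.~(2), (40), and (41)]{BO13} show that $D_{ss}$ and the weak mutual independence without communication are at least $R_*/2$.
They are therefore unbounded on the same set.

If $\rho\to\infty$ with $\log\rho=o(\log d)$, the rate approaches one secret bit per transmitted qubit, while $E_R$ per transmitted qubit vanishes.
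No code does better in this regime.
Indeed, the Holevo bound and the inequality $-H(A'|B)\le E_R$ \cite{PVP00} limit the rate to $\log d+E_R(\tau)$ when one $d$-dimensional system is sent per copy.

In fixed dimensions, the largest possible advantage is logarithmic.
\begin{theorem}\label{T3}
Let $0<x\le1/2$.
There is a pure state with $\dim\ca{H}_A=4$, $\dim\ca{H}_B=2$, and $\dim\ca{H}_E=3$ such that $E_R(\tau)\le x$ and $R_*(\tau)=\frac13h(x/4)$.
Every pure state with $E_R(\tau)\le x$ satisfies
\begin{align}
C(\tau)\le2h(x)+2x\log\dim\ca{H}_B.\label{eq:fixed}
\end{align}
\end{theorem}

\section{Protocol with Weyl-Heisenberg representation}\label{S3}
\subsection{Construction of the preshared state}\label{S3A}
Fix $d\ge2$ and put $\ell:=d-1$.
Let $\ca{S}_k$ be the symmetric subspace of $(\mathbb{C}^d)^{\otimes k}$, with projector $P_k$ and dimension $N_k=\binom{k+\ell}{k}$.
We use the following standard facts \cite{Harrow13}.
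The space $\ca{S}_k$ is spanned by the vectors $\ket{\phi}^{\otimes k}$, the representation $U\mapsto U^{\otimes k}$ on it is irreducible, and
\begin{align}
P_k=N_k\int\proj{\phi}^{\otimes k}\,d\phi,\qquad kN_k=(k+\ell)N_{k-1}.\label{eq:sym}
\end{align}
Here $d\phi$ is the uniform probability measure on unit vectors.

Take $n=n_A+n_B$ particles of dimension $d$, with $n_A,n_B\ge1$.
The first $n_A$ particles form Alice's system $S$, with $\ca{H}_S=\ca{S}_{n_A}$.
The others form Bob's system, with $\ca{H}_B=\ca{S}_{n_B}$.
Alice also holds $\ca{H}_Q=\mathbb{C}^d$.
With $\ket{\Omega}:=\sum_i\ket{i}\ket{i}$, define maps on $\ca{S}_{n-1}$ by
\begin{align}
T_k\ket{\psi}:=\ket{\Omega}_{Q,k}\otimes\ket{\psi}_{\{1,\ldots,n\}\setminus\{k\}},\qquad k=1,\ldots,n,
\end{align}
and set
\begin{align}
T_A:=\sum_{k\le n_A}T_k,\qquad T_B:=\sum_{k>n_A}T_k,\qquad T_E:=T_A+T_B .
\end{align}
These three maps take values in $\ca{H}_Q\otimes\ca{H}_S\otimes\ca{H}_B$.

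Let $X$ be an operator on $Q$.
Evaluating matrix elements between vectors $\ket{\phi}^{\otimes(n-1)}$ gives
\begin{align}
T_k^\dagger XT_k=(\tr X)I,\qquad
T_k^\dagger XT_{k'}=\frac1{n-1}\sum_{j=1}^{n-1}X^{\mathsf T}_j\quad(k\ne k'),\label{eq:TXT}
\end{align}
where $X_j^{\mathsf T}$ is the transpose of $X$ acting on the $j$th factor of $\ca{S}_{n-1}$.
In particular $T_k^\dagger T_k=dI$ and $T_k^\dagger T_{k'}=I$.
Thus $T^\dagger T'=(T,T')I$ defines a Euclidean inner product on the real span of the $T_k$, and every unit vector in this span is an isometry.
We have
\begin{align}
(T_A,T_A)=n_A(n_A+\ell),\quad (T_B,T_B)=n_B(n_B+\ell),\quad (T_A,T_B)=n_An_B,
\label{eq:gram}
\end{align}
and $(T_k,T_E)=n+\ell$ for every $k$.

We work in the plane spanned by $T_A$ and $T_B$.
The Gram determinant in \eqref{eq:gram} is $n_An_B\ell(n+\ell)$.
Hence there are orthonormal coordinates in which
\begin{align}
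T_E=\sqrt{n(n+\ell)}\,(1,0),\quad T_B\propto(\cos\beta,\sin\beta),\quad T_A\propto(\cos\gamma,-\sin\gamma),
\label{eq:coord}
\end{align}
where $\beta,\gamma\in(0,\pi/2)$ are given by
\begin{align}
\tan^2\beta=\frac{n_A\ell}{n_B(n+\ell)},\qquad \tan^2\gamma=\frac{n_B\ell}{n_A(n+\ell)}.\label{eq:angles}
\end{align}
For $\vartheta\in[0,\pi/2]$, let $T$ be the isometry with coordinates $(\cos\vartheta,\sin\vartheta)$.
By \eqref{eq:coord},
\begin{align}
T=uT_E+vT_A,\qquad u=\frac{\cos\vartheta+\sin\vartheta\cot\gamma}{\sqrt{n(n+\ell)}},\label{eq:u}
\end{align}
for some real $v$.
Our preshared state is
\begin{align}
\ket{\tau}_{QSBE}:=\frac1{\sqrt{N_{n-1}}}\sum_iT\ket{i}\otimes\ket{i}_E,\label{eq:state}
\end{align}
where $\ca{H}_E=\ca{S}_{n-1}$ and $\{\ket{i}\}$ is a real orthonormal basis of $\ca{S}_{n-1}$.

\subsection{Protocol and its performance}
Let $\mbf{W}(g)=\mbf{X}^a\mbf{Z}^b$ for $g=(a,b)\in\mathbb{Z}_d^2$, where $\mbf{X}\ket{j}=\ket{j+1}$ and $\mbf{Z}\ket{j}=e^{2\pi ij/d}\ket{j}$.
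The protocol is specified by public codewords $g_1,\ldots,g_{\sM}\in\mathbb{Z}_d^2$ and a POVM $\{\Pi_m\}$ on $QB$.

\medskip
{\bf Protocol 1}
\begin{algorithmic}
\STATE {\bf Preshared state:}\quad Alice, Bob, and Eve hold one copy of \eqref{eq:state}.
\STATE {\bf Encoding:}\quad For the message $m$, Alice applies $\mbf{W}(g_m)$ to $Q$ and transmits $Q$. The system $S$ stays in her laboratory.
\STATE {\bf Decoding:}\quad Bob measures $QB$ with $\{\Pi_m\}$ and outputs the result.
\end{algorithmic}
\medskip

If Alice is required to transmit her whole system, she first applies to $S$ a uniformly random Weyl-Heisenberg operator that she keeps private.
This makes $S$ completely mixed and independent of the message and of $QBE$.
Protocol 1 is thus also a PDC protocol in the exact sense of \cite{WLH}, with a pure preshared state.

The entanglement, the leakage, and the error are governed by the position of $T$ relative to $T_A$, $T_E$, and $T_B$, respectively.
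The next three lemmas are proved in Appendices \ref{A1}, \ref{A2}, and \ref{A3}.

\begin{lemma}\label{L:rob}
The state \eqref{eq:state} satisfies
\begin{align}
\Rob(\tau)\le u^2\ell(n+\ell)=\frac{\ell}{n}\big(\cos\vartheta+\sin\vartheta\cot\gamma\big)^2.\label{eq:rob}
\end{align}
\end{lemma}

\begin{lemma}\label{L:sec}
Put $p:=\cos^2\vartheta$ and $p_0:=\frac{n+\ell}{nd}$, and let $\pi_{QE}$ be the completely mixed state.
Then
\begin{align}
\frac12\norm{\tau_{QE}-\pi_{QE}}_1&=|p-p_0|,\label{eq:leak}\\
H(Q|E)_\tau&=\log d-p\log\frac{p}{p_0}-(1-p)\log\frac{1-p}{1-p_0}.\label{eq:HQE}
\end{align}
\end{lemma}

\begin{lemma}\label{L:err}
For $\sM\le d$, there are codewords and a POVM for which the average error probability of Protocol 1 is at most
\begin{align}
\sin^2(\vartheta-\beta)+5\sqrt{\sM/d}.
\end{align}
If $\vartheta=\beta$, then $H(Q|B)_\tau\le0$.
\end{lemma}

The state $\pi_{QE}$ is invariant under the encoding.
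Hence \eqref{eq:leak} holds for each message separately, and Protocol 1 satisfies (S) with $\delta=|p-p_0|$ for any choice of codewords.

\begin{proof}[Proof of Theorem \ref{T1}(i)]
By continuity, choose $\epsilon'\in(0,\epsilon)$ with $r(\epsilon',\delta)<r(\epsilon,\delta)+\nu$.
In this proof, $s$ and $t$ are the values \eqref{eq:r} for $(\epsilon',\delta)$, so that $s>0$ and $st<1$.
Put
\begin{align}
x_A:=\frac{2+t^2-st}{2+s^2-st},\qquad x_B:=\frac{(s+t)^2}{(1-st)(2+s^2-st)} .
\end{align}
The identity $(1-st)^2+(s+t)^2=(1+s^2)(1+t^2)$ gives
\begin{align}
x_A+x_B=\frac{1+t^2}{1-st},\qquad 1+x_A+x_B=\frac{2+t^2-st}{1-st}.
\end{align}
Choose $n_A=\lceil x_A\ell\rceil$, $n_B=\lceil x_B\ell\rceil$, and $\cos^2\vartheta=\delta+p_0$.
This is possible for large $d$, because $p_0\to0$.
By Lemma \ref{L:sec}, condition (S) holds with the prescribed $\delta$, including $\delta=0$.

As $d\to\infty$, Eq.~\eqref{eq:angles} yields
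\begin{align}
\tan\beta\to\frac{1-st}{s+t},\qquad\cot\gamma\to\frac{2+t^2-st}{s+t},\qquad\cot\vartheta\to t.
\end{align}
Thus $\beta\to\frac\pi2-\arctan s-\arctan t$ and $\vartheta\to\frac\pi2-\arctan t$, so $\sin^2(\vartheta-\beta)\to s^2/(1+s^2)=\epsilon'$.
The right-hand side of \eqref{eq:rob} converges to
\begin{align}
\frac{1-st}{(1+t^2)^2}\left(t+\frac{2+t^2-st}{s+t}\right)^2=\frac{4(1-st)}{(s+t)^2}=r(\epsilon',\delta).
\end{align}
Take $c_0$ so large that every $d\ge c_0$ satisfies $\Rob(\tau)\le r(\epsilon,\delta)+\nu$ and $\sin^2(\vartheta-\beta)+5/\sqrt{c_0}\le\epsilon$.
Lemma \ref{L:err} with $d=c_0\sM$ then gives (D).
\end{proof}

Here $n_A$ and $n_B$ are proportional to $d$.
The systems $S$, $B$, and $E$ therefore consist of $\Theta(\sM)$ qubits.

\subsection{Asymptotic rate}
\begin{proof}[Proof of Theorem \ref{T2}]
Choose $n_B=2\ell/\rho$, $n_A=n_B+\ell$, and $\vartheta=\beta$.
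Then $T=u(T_E-T_A)$ with $u^{-2}=n_B(n_B+\ell)$, and $n+\ell=2(n_B+\ell)$.
Lemma \ref{L:rob} gives $\Rob(\tau)\le2\ell/n_B=\rho$.
Moreover,
\begin{align}
p=\cos^2\beta=\frac{n_B(n+\ell)}{n(n_B+\ell)}=\frac{4}{\rho+4},\qquad
\frac p{p_0}=\frac{n_Bd}{n_B+\ell}\in[1,d].
\end{align}
Hence \eqref{eq:HQE} gives $H(Q|E)\ge(1-p)\log d$, while Lemma \ref{L:err} gives $H(Q|B)\le0$.
\end{proof}

\begin{remark}
The gain tolerates noise on the way to Bob.
Suppose that $Q$ is replaced by the completely mixed state with probability $q$, while Eve still intercepts without noise.
Then $H(Q|B)\le q\log d+1$, and the rate of \cite{WLH} is at least $\big(\frac{\rho}{\rho+4}-q\big)\log d-1$.
\end{remark}

\begin{remark}
In two-step QSDC, Bob distributes the preshared state through a channel.
Both $\tau_{AB}$ and the separable operator $\Sigma\ge\tau_{AB}$ of Appendix \ref{A1} have marginals on $B$ proportional to the identity.
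So the state of Theorem \ref{T2} is the Choi state of a channel from Bob to Alice, and every state distributed by one use of this channel has $\Rob\le\rho$.
The two-way private capacity of a channel is at most the largest max-relative entropy of entanglement of such a state \cite{CMH17}.
Consequently, even adaptive QKD over this channel is limited to $\log(1+\rho)$ bits per use.
\end{remark}

\section{Converse analysis for general codes}\label{S4}
\subsection{Reduction to codes without public discussion}\label{S4A}
Let Alice and Bob purify their private randomness and keep every system that they would discard during the discussion.
For each transcript $z$, their operation is then a product Kraus operator, which produces an unnormalized pure state $\ket{\tau_z}$.
Consider
\begin{align}
\ket{\tau'}:=\sum_z\ket{\tau_z}\ket{z}\ket{z}\ket{z},
\end{align}
where each of the three parties holds one copy of $z$.
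Its marginals on Alice and Bob, and on Alice and Eve, are the actual states after the discussion.
Conditions (D) and (S) depend only on these marginals.
Also, $\tau'_{AB}$ is obtained from $\tau_{AB}$ by LOCC.
It therefore suffices to prove lower bounds on $\Rob$, $E_R$, and $E_F$ for codes without discussion.

\subsection{Decomposition of the encoded state}
We say that a vector on $ABE$ has a \emph{separable expansion of weight $c$} when it equals
\begin{align}
\ket{\varphi}=\sum_j\ket{a_j}\ket{b_j}\ket{e_j},\quad
\sum_j\norm{a_j}^2=c,\quad\norm{b_j}=1,\quad\sum_j\proj{e_j}\le I_E .\label{eq:exp}
\end{align}
We need two facts about this notion.
\begin{description}
\item[(F1)] $\ket{\tau}$ has a separable expansion of weight $1+\Rob(\tau)$.
\item[(F2)] Some $\ket{\varphi}$ with a separable expansion of weight $1$ satisfies $|\langle\tau|\varphi\rangle|^2\ge2^{-E_R(\tau)}$.
\end{description}
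To see them, identify vectors on $ABE$ with operators from $E$ to $AB$.
Then $\ket{\tau}$ is an operator $Y$ with $YY^\dagger=\tau_{AB}$.
A separable operator is $XX^\dagger$ with $X=\sum_j\ket{a_j}\ket{b_j}\bra{j}$, and the vectors \eqref{eq:exp} are the operators $XZ$ with $\norm{Z}\le1$.
If $YY^\dagger\le XX^\dagger$, then $Y=XZ$ for a contraction $Z$, which is (F1).
For a separable state $\sigma=XX^\dagger$, the maximum of $|\tr Y^\dagger XZ|$ over contractions is $\norm{Y^\dagger X}_1=\norm{\sqrt{\tau_{AB}}\sqrt\sigma}_1$.
The inequality $D(\tau_{AB}\|\sigma)\ge-2\log\norm{\sqrt{\tau_{AB}}\sqrt\sigma}_1$ \cite{MDSFT13} gives (F2).

Fix an $(\sM,\epsilon,\delta)$ code without discussion.
Let $V_m:A\to A'A''$ be an isometric extension of $\ca{E}_m$, and put
\begin{align}
V:=\frac1{\sqrt{\sM}}\sum_m\ket{m}\otimes V_m,\qquad\ket{\Psi}:=V\ket{\tau},\qquad\eta:=\sM^{-1/3}.
\end{align}
The following lemma, proved in Appendix \ref{A4}, splits an encoded vector into two parts.
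On the first part Eve can narrow the message down to a small fraction of its values.
On the second part Bob cannot decode.

\begin{lemma}\label{L:split}
If $\ket{\varphi}$ has a separable expansion of weight $c$, then $V\ket{\varphi}=\ket{\chi_1}+\ket{\chi_2}$ for vectors satisfying
\begin{gather}
\norm{\chi_1}^2+\norm{\chi_2}^2\le c,\qquad\norm{\chi_1-\chi_2}^2\le c,\label{eq:s0}\\
|\langle\Psi|\chi_1\rangle|\le\sqrt{\delta+\eta}\,\norm{\chi_1}+\sqrt{c\eta},\label{eq:s1}\\
|\langle\Psi|\chi_2\rangle|\le\sqrt{\epsilon}\,\norm{\chi_2}+\sqrt{c\eta}.\label{eq:s2}
\end{gather}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T1}(ii)]
We may assume that the limit inferior is finite, and pass to a subsequence along which $c=1+\Rob(\tau^{(\sM)})$ converges to one plus that value.
Apply Lemma \ref{L:split} to $\ket{\varphi}=\ket{\tau^{(\sM)}}$, using (F1).
Since $\chi_1+\chi_2=\Psi$, we can write
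\begin{align}
\chi_1=z\Psi+w,\qquad\chi_2=(1-z)\Psi-w,\qquad w\perp\Psi .
\end{align}
By \eqref{eq:s0}, the numbers $z$ and $\omega:=\norm{w}$ are bounded.
Pass to a further subsequence on which they converge, and denote the limits again by $c,z,\omega$.

As $\eta\to0$, Eq.~\eqref{eq:s1} becomes $|z|^2\le\delta(|z|^2+\omega^2)$, and \eqref{eq:s2} becomes $|1-z|^2\le\epsilon(|1-z|^2+\omega^2)$.
That is,
\begin{align}
|z|\le t\omega,\qquad|1-z|\le s\omega,\qquad\text{and hence}\qquad\omega\ge\frac1{s+t}.
\end{align}
Also, $|2z-1|^2=|1-4z(1-z)|\ge1-4st\omega^2$.
The second inequality of \eqref{eq:s0} and $st<1$ now give
\begin{align}
c\ge|2z-1|^2+4\omega^2\ge1+4(1-st)\omega^2\ge1+r(\epsilon,\delta),
\end{align}
as required.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
Put $y:=\epsilon+\delta$.
Convexity of $x/(1-x)$ gives $s^2+t^2\ge y/(1-y/2)$, so
$r(\epsilon,\delta)\le4/(s^2+t^2)\le4/y-2$.
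The first claim follows from \eqref{eq:chain} and Theorem \ref{T1}(i) with $\nu=1$.

For the second claim, apply Lemma \ref{L:split} to the vector in (F2).
The Cauchy-Schwarz inequality and the first part of \eqref{eq:s0} give
\begin{align}
2^{-E_R(\tau)/2}\le|\langle\Psi|\chi_1\rangle|+|\langle\Psi|\chi_2\rangle|
\le\sqrt{y+\eta}+2\sqrt\eta\le\sqrt y+3\sqrt\eta,
\end{align}
which is \eqref{eq:ERlow}.
\end{proof}

\section{Application to qubit systems}\label{S5}
The same linear relation is visible on three qubits $Q,S,B$.
In this case, the gain appears as a logarithmic singularity of the entropy, a tool familiar from the study of quantum capacities \cite{Siddhu21}.

\begin{proof}[Proof of Theorem \ref{T3}]
Let $d=2$, regard $\ca{S}_2$ as the triplet subspace of $SB$, and put $q:=x/4$.
Define an isometry on $\ca{S}_2$ by
\begin{align}
T:=\sqrt{1-q}\,\ket{0}_Q\otimes I+\sqrt q\,\ket{1}_Q\otimes\mbf{Z}_B,
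\end{align}
and let $\ket{\tau}:=3^{-1/2}\sum_iT\ket{i}\otimes\ket{i}_E$.

The state $\tau_{QB}$ is the image of $I_B/2$ under an isometry, and $\tau_B=I_B/2$.
Thus $H(Q|B)=0$.
The state $\tau_{SB}=[(1-q)P_2+q\mbf{Z}_BP_2\mbf{Z}_B]/3$ has eigenvalues $\frac13,\frac13,\frac{1-q}3,\frac q3$.
By purity, $H(Q|E)=H(SB)-\log3=h(q)/3$.
Hence $R_*=h(q)/3$.

Put $z_\phi:=\bra{\phi}\mbf{Z}\ket{\phi}$, which is uniform on $[-1,1]$.
On $\ca{S}_2$ we have
\begin{align}
\mbf{Z}_S+\mbf{Z}_B=3\int4z_\phi\proj{\phi}^{\otimes2}d\phi,
\end{align}
since both sides are diagonal in the triplet basis with entries $2,0,-2$.
Writing $\mbf{Z}_B=(\mbf{Z}_S+\mbf{Z}_B)-\mbf{Z}_S$ and using \eqref{eq:sym}, we obtain $T=3\int\ket{w_\phi}_{QS}\ket{\phi}_B\bra{\phi}^{\otimes2}d\phi$ with
\begin{align}
\ket{w_\phi}:=\sqrt{1-q}\,\ket{0}\ket{\phi}+\sqrt q\,\ket{1}(4z_\phi-\mbf{Z})\ket{\phi}.
\end{align}
Here $\norm{w_\phi}^2=1+8qz_\phi^2$.
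Lemma \ref{L:dom} of Appendix \ref{A1} gives $\Rob(\tau)\le8q/3$, so $E_R(\tau)\le\log(1+8q/3)\le4q=x$.

For the upper bound, let $\ket{\tau}$ be any pure state with $E_R(\tau)\le x$, and take $\ket{\varphi}$ from (F2).
Complete $\{\proj{e_j}\}$ to a rank-one POVM, with $a_j=0$ for the added indices.
The vectors $\ket{\psi_j}:=\langle e_j|\tau\rangle$ decompose $\tau_{AB}$, with probabilities $q_j=\norm{\psi_j}^2$.
Let $\mu_j$ be the largest squared Schmidt coefficient of $\psi_j/\norm{\psi_j}$.
Then
\begin{align}
1-x\le2^{-x}\le|\langle\tau|\varphi\rangle|^2\le\Big(\sum_j\norm{a_j}\sqrt{q_j\mu_j}\Big)^2\le\sum_jq_j\mu_j .
\end{align}
The $j$th state has entanglement entropy at most $h(1-\mu_j)+(1-\mu_j)\log\dim\ca{H}_B$.
Since $h$ is concave and increases on $[0,1/2]$, we get $E_F(\tau)\le h(x)+x\log\dim\ca{H}_B$.
Lemma \ref{L:EF} and subadditivity give $C\le2E_F$, which proves \eqref{eq:fixed}.
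\end{proof}

\section{Conclusion and discussion}\label{S6}
We have determined the least robustness of entanglement that private dense coding needs for long messages, when the channel is noiseless and Eve holds the purification.
It is finite for $\epsilon>0$, $\delta\ge0$, and $\epsilon+\delta<1$, and Weyl-Heisenberg encoding approaches it.
The distillable key and the relative entropy of entanglement of the preshared state therefore put no limit on the length of a securely transmitted message.
In this sense the advantage of QSDC over key distillation from the same state is unbounded.
This comparison, like that of \cite{WLH}, treats the transmission from Alice to Bob as fully exposed to Eve.
It does not cover protocols that test this transmission afterwards and use it as a further source of key.

Several questions remain open.
Our one-copy states have $\Theta(2^L)$ qubits, and we do not know whether polynomially many qubits suffice at bounded robustness.
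The exact optimum for $E_R$ lies in the two-bit interval of Corollary \ref{C1}.
Finally, our examples are designed for the purpose, and it would be valuable to decide whether a lossy optical channel from Bob to Alice allows a QSDC rate above twice its repeaterless bound.

\appendix

\section{Proof of Lemma \ref{L:rob}}\label{A1}
We first turn an integral representation of $T$ into a bound on the robustness.
\begin{lemma}\label{L:dom}
Let $T:\ca{S}_k\to\ca{H}_A\otimes\ca{H}_B$ be an isometry of the form
\begin{align}
T=N_k\int\ket{w_\phi}_A\ket{b_\phi}_B\bra{\phi}^{\otimes k}d\phi,
\end{align}
where $w_\phi$ and $b_\phi$ are continuous and $\norm{b_\phi}=1$.
Then $\tau_{AB}=TT^\dagger/N_k$ satisfies $1+\Rob(\tau)\le\int\norm{w_\phi}^2d\phi$.
\end{lemma}
\begin{proof}
By \eqref{eq:sym}, the map $J$ that sends $\ket{\psi}\in\ca{S}_k$ to the function $\phi\mapsto\sqrt{N_k}\bra{\phi}^{\otimes k}\ket{\psi}$ is an isometry into $L^2(d\phi)$.
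Define $Wf:=\int f(\phi)\ket{w_\phi}\ket{b_\phi}d\phi$.
Then $T=\sqrt{N_k}\,WJ$, and
\begin{align}
\tau_{AB}=WJJ^\dagger W^\dagger\le WW^\dagger=\int\proj{w_\phi}\otimes\proj{b_\phi}\,d\phi=:\Sigma .
\end{align}
The operator $\Sigma$ is separable and has trace $\int\norm{w_\phi}^2d\phi$.
\end{proof}

We now represent $T_A$ and $T_E$ in this form, with the same vectors on Bob's side.
Define vectors on $QS$ by
\begin{align}
\ket{\xi_\phi}:=\sum_{k\le n_A}\ket{\Omega}_{Q,k}\ket{\phi}^{\otimes(n_A-1)},\qquad
\ket{\zeta_\phi}:=\ket{\bar\phi}_Q\ket{\phi}^{\otimes n_A}.
\end{align}
They satisfy $\norm{\xi_\phi}^2=n_A(n_A+\ell)$, $\langle\zeta_\phi|\xi_\phi\rangle=n_A$, and $\norm{\zeta_\phi}=1$.
Since $T_A\ket{\phi}^{\otimes(n-1)}=\ket{\xi_\phi}\ket{\phi}^{\otimes n_B}$, Eq.~\eqref{eq:sym} for $P_{n-1}$ gives
\begin{align}
T_A=N_{n-1}\int\ket{\xi_\phi}\ket{\phi}^{\otimes n_B}\bra{\phi}^{\otimes(n-1)}d\phi .
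\end{align}
Next, $T_E=n(I_Q\otimes P_n)T_1$ and $(I\otimes\bra{\phi})\ket{\Omega}=\ket{\bar\phi}$.
Hence \eqref{eq:sym} for $P_n$ gives
\begin{align}
T_E=(n+\ell)N_{n-1}\int\ket{\zeta_\phi}\ket{\phi}^{\otimes n_B}\bra{\phi}^{\otimes(n-1)}d\phi .
\end{align}
So Lemma \ref{L:dom} applies to $T=uT_E+vT_A$, with $w_\phi=u(n+\ell)\zeta_\phi+v\xi_\phi$.
We compare
\begin{align}
\norm{w_\phi}^2&=u^2(n+\ell)^2+2uv\,n_A(n+\ell)+v^2n_A(n_A+\ell),\\
1=(T,T)&=u^2n(n+\ell)+2uv\,n_A(n+\ell)+v^2n_A(n_A+\ell).
\end{align}
The difference is $u^2\ell(n+\ell)$.
Together with \eqref{eq:u}, this proves \eqref{eq:rob}.\qed

\section{Proof of Lemma \ref{L:sec}}\label{A2}
Write $T=\sum_kc_kT_k$ with real $c_k$, and put $\kappa_1:=\sum_kc_k$ and $\kappa_2:=\sum_kc_k^2$.
For operators $X$ on $Q$ and $Y$ on $E$, Eqs.~\eqref{eq:state} and \eqref{eq:TXT} give
\begin{align}
N_{n-1}\tr\tau_{QE}(X\otimes Y)=\tr T^\dagger XT\,Y^{\mathsf T}
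=\kappa_2\tr X\tr Y+\frac{\kappa_1^2-\kappa_2}{n-1}\tr\Big[\Big(\sum_jX_j\Big)Y\Big].
\end{align}
Let $F$ be the average over $j$ of the operator that swaps $Q$ with the $j$th particle of $E$.
It preserves $\mathbb{C}^d\otimes\ca{S}_{n-1}$, and the above identity says that
\begin{align}
N_{n-1}\tau_{QE}=\kappa_2I+(\kappa_1^2-\kappa_2)F .
\end{align}
On $\mathbb{C}^d\otimes\ca{S}_{n-1}$ we have $nP_n=I+(n-1)F$.
Thus $\tau_{QE}$ is a multiple of the identity on $\ca{S}_n$, and also on its orthogonal complement.

On $\ca{S}_n$ we have $F=I$.
Using $(T,T_E)=\kappa_1(n+\ell)$, we find
\begin{align}
\tr\tau_{QE}P_n=\kappa_1^2\frac{N_n}{N_{n-1}}=\kappa_1^2\,\frac{n+\ell}{n}=\frac{(T,T_E)^2}{(T_E,T_E)}=p .
\end{align}
Similarly, $\tr\pi_{QE}P_n=N_n/(dN_{n-1})=p_0$.
The trace distance and the relative entropy between $\tau_{QE}$ and $\pi_{QE}$ are therefore those between the distributions $(p,1-p)$ and $(p_0,1-p_0)$.
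This gives \eqref{eq:leak}.
Since $T$ is an isometry, $\tau_E$ is completely mixed.
Hence $H(Q|E)=\log d-D(\tau_{QE}\|\pi_{QE})$, which is \eqref{eq:HQE}.\qed

\section{Proof of Lemma \ref{L:err}}\label{A3}
Let $\tilde T:\ca{S}_{n_B-1}\to\ca{H}_Q\otimes\ca{H}_B$ be the sum over Bob's $n_B$ particles of the maps that insert $\ket{\Omega}_{Q,k}$.
Let $\Gamma$ be the projector onto its range, whose rank is at most $N_{n_B-1}$.
Under the inclusion $\ca{S}_{n-1}\subset\ca{S}_{n_A}\otimes\ca{S}_{n_B-1}$, the map $T_B$ is the restriction of $I_S\otimes\tilde T$.
Hence $\Gamma T_B=T_B$.
Let $\hat T_B$ be the normalization of $T_B$.
For every unit vector $\psi\in\ca{S}_{n-1}$,
\begin{align}
\norm{\Gamma T\psi}\ge|\langle\hat T_B\psi|\Gamma T\psi\rangle|=|(\hat T_B,T)|=|\cos(\vartheta-\beta)| .
\end{align}
Therefore $\tr\tau_{QB}\Gamma\ge\cos^2(\vartheta-\beta)$.

The vector $\ket{\Omega}$ is invariant under $\bar U\otimes U$.
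So $\Gamma$ commutes with $\bar U\otimes U^{\otimes n_B}$, and $\tau_{QSB}$ commutes with $\bar U\otimes U^{\otimes n}$.
By Schur's lemma, $\tau_B$ is completely mixed and
\begin{align}
\tr_Q\Gamma=\frac{\tr\Gamma}{N_{n_B}}I_B\le I_B .
\end{align}
If $\vartheta=\beta$, then $\tau_{QB}$ is supported on $\Gamma$, and $H(QB)\le\log N_{n_B-1}\le H(B)$.

Choose $g_1,\ldots,g_{\sM}$ independently and uniformly, and put $\Gamma_m:=\mbf{W}(g_m)\Gamma\mbf{W}(g_m)^\dagger$.
Its expectation is $d^{-1}I_Q\otimes\tr_Q\Gamma\le I/d$.
Bob uses the square-root measurement of the $\Gamma_m$, completed arbitrarily to a POVM.
The Hayashi-Nagaoka inequality \cite[Lemma 2]{HayNag03} states that
\begin{align}
I-(X+Y)^{-1/2}X(X+Y)^{-1/2}\le(1+a)(I-X)+(2+a+a^{-1})Y
\end{align}
for $0\le X\le I$, $Y\ge0$, and $a>0$.
Take $X=\Gamma_m$, $Y=\sum_{m'\ne m}\Gamma_{m'}$, and $a=\sqrt{\sM/d}\le1$.
The expected error probability is at most
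\begin{align}
(1+a)\sin^2(\vartheta-\beta)+(2+a+a^{-1})a^2\le\sin^2(\vartheta-\beta)+5a .
\end{align}
Some choice of codewords does at least as well as the expectation.\qed

\section{Proof of Lemma \ref{L:split}}\label{A4}
Introduce a register $J$ with basis $\{\ket{j}\}$ and the map $Z:=\sum_j\ket{e_j}\bra{j}$ from $J$ to $E$.
It is a contraction by \eqref{eq:exp}.
The vector
\begin{align}
\ket{\tilde\varphi}:=\sum_jV\ket{a_j}\otimes\ket{b_j}\otimes\ket{j}
\end{align}
satisfies $\norm{\tilde\varphi}^2=c$ and $Z\ket{\tilde\varphi}=V\ket{\varphi}$.

For each $j$, the operators $\Pi_{j,m}:=\bra{b_j}\Pi_m\ket{b_j}$ form a POVM on $A'$.
Let $O_{j,m}$ be the spectral projector of $\Pi_{j,m}$ for the eigenvalues larger than $\eta$.
Define the projector
\begin{align}
O:=\sum_{m,j}\proj{m}\otimes O_{j,m}\otimes\proj{j},
\end{align}
and put $\ket{\chi_1}:=ZO\ket{\tilde\varphi}$ and $\ket{\chi_2}:=Z(I-O)\ket{\tilde\varphi}$.
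Since $Z$ is a contraction and $2O-I$ is unitary, both inequalities in \eqref{eq:s0} hold.

We first consider Bob.
The operator $\Pi:=\sum_m\proj{m}\otimes\Pi_m$ satisfies $0\le\Pi\le I$, and (D) gives
\begin{align}
\norm{(I-\Pi)\Psi}^2\le\bra{\Psi}(I-\Pi)\ket{\Psi}\le\epsilon .
\end{align}
The operators $\Pi$ and $Z$ act on different systems, and $O$ does not act on $B$.
Hence
\begin{align}
\norm{\Pi\chi_2}^2&\le\bra{\tilde\varphi}(I-O)\Pi(I-O)\ket{\tilde\varphi}\nonumber\\
&=\frac1{\sM}\sum_{m,j}\bra{a_j}V_m^\dagger(I-O_{j,m})\Pi_{j,m}(I-O_{j,m})V_m\ket{a_j}\le c\eta .
\end{align}
Now $|\langle\Psi|\chi_2\rangle|\le\norm{(I-\Pi)\Psi}\norm{\chi_2}+\norm{\Pi\chi_2}$ gives \eqref{eq:s2}.

Next we construct a test for Eve.
Define operators on $A'E$ by
\begin{align}
Y_m:=\sum_j\Pi_{j,m}\otimes\proj{e_j},\qquad\text{so that}\qquad\sum_mY_m\le I .
\end{align}
Let $G_m$ be the spectral projector of $Y_m$ for the eigenvalues larger than $\eta^2$, and put $G:=\sum_m\proj{m}\otimes G_m$.
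Since $G_m\le\eta^{-2}Y_m$ and $\sM^{-1}=\eta^3$, we have $\sM^{-1}\sum_mG_m\le\eta I$.
Thus $G$ has expectation at most $\eta$ in every state $P_M\otimes\sigma_{A'E}$.
As $G$ is block diagonal in $m$, condition (S) gives
\begin{align}
\norm{G\Psi}^2=\tr G\,\tau_{MA'E}\le\delta+\eta .
\end{align}
On the other hand, $O_{j,m}\le\eta^{-1}\Pi_{j,m}$ implies $ZOZ^\dagger\le\eta^{-1}\sum_m\proj{m}\otimes Y_m$.
Therefore
\begin{align}
\norm{(I-G)ZO}^2=\norm{(I-G)ZOZ^\dagger(I-G)}\le\eta,
\end{align}
and so $\norm{(I-G)\chi_1}^2\le c\eta$.
Finally, $|\langle\Psi|\chi_1\rangle|\le\norm{G\Psi}\norm{\chi_1}+\norm{(I-G)\chi_1}$ gives \eqref{eq:s1}.\qed

\section{Proof of Lemma \ref{L:EF}}\label{A5}
By Section \ref{S4A}, we may assume that there is no public discussion.
Eve has a measurement whose outcome $J$ prepares an optimal pure-state decomposition of $\tau_{AB}$, so that $H(B|J)=E_F(\tau)$.
Data processing and the chain rule give
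\begin{align}
I(M;A'B)\le I(M;A'J)+I(M;B|A'J)\le I(M;A'E)+2H(B|J).
\end{align}
By Fano's inequality, $I(M;A'B)\ge(1-\epsilon)\log\sM-1$.
For two states that are classical on $M$ and have trace distance at most $\delta$, the conditional entropies of $M$ differ by at most $\delta\log\sM+(1+\delta)h(\frac{\delta}{1+\delta})$ \cite[Lemma 2]{Winter16}.
Hence (S) gives $I(M;A'E)\le\delta\log\sM+2$.
Combining the three bounds proves the lemma.\qed

\end{document}
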